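# Rigidity and Closed Forms of the Legendre-Fenchel Transform for Products of Positive Definite Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** The known formulas for the Legendre-Fenchel transform of a product of quadratic forms contain parameters defined by nonlinear equations. This paper asks: *when is the transform of a product again a product, and when does it have a closed form at all*? First, we prove that the transform of a positive definite form, of any degree and in any dimension, agrees on an open set with a product of real powers of polynomials only if the form is a power of a quadratic form. Consequently, a norm and its dual are both polynomial norms only if they are Euclidean, and a reduced real homaloidal hypersurface without real points is a quadric. We also determine all convex polynomials whose transform is such a product. Second, we prove that the transform of a product of two positive definite quadratic forms is expressible by radicals, elementary functions and indefinite integrals if and only if their scaled matrix has at most two distinct eigenvalues. For any number of positive definite quadratic factors, no such expression exists if one scaled matrix has at least eight distinct eigenvalues.

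**Keywords** Convex analysis · Legendre-Fenchel transform · Positive definite forms · Polynomial norms · Homaloidal polynomials · Galois groups

## 1 Introduction

Duality methods in optimization are easiest to use when one can write down the Legendre-Fenchel transform (LF-transform)

$$f^*(x)=\sup_{y\in\mathbb R^n}\ x^Ty-f(y).$$

For $q_A(y)=\frac12y^TAy$ with $A$ positive definite, the transform is $q_{A^{-1}}$. More generally, the transform of $q_A^m$ is a multiple of $q_{A^{-1}}^{m/(2m-1)}$. Hiriart-Urruty [9, Question 11] asked for the transform of $q_Aq_B$. Zhao answered for convex products, first of two forms [18] and then of finitely many [19]. He also gave sufficient conditions for convexity, which Lin and Sinnamon [15] improved.

Zhao's formulas depend on the solution of a nonlinear system that varies with $x$. This leaves two natural questions. *When is the LF-transform of a product again a product? When can it be written in closed form, with no equation left to solve?*

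The first question makes sense for every positive definite form, irreducible or not. In that generality it includes the question of which polynomial norms [1] have a polynomial dual norm. It is also the positive definite case of a problem studied by Etingof, Kazhdan and Polishchuk [7]: to describe the forms whose multiplicative Legendre transform is rational. These are the *homaloidal* forms, whose gradient defines a birational map of projective space.

Homaloidal forms have been classified in three variables by Dolgachev [6], for products of linear forms by Dimca and Papadima [5], and for hypersurfaces with isolated singularities by Huh [10]. Cubics with a polynomial multiplicative transform are classified in [3, 7], and Wei [17] has recently treated polynomial duality for hyperbolic polynomials. On the other hand, irreducible homaloidal forms of arbitrarily large degree exist in four or more variables [4]. A positive definite form can have high degree and non-isolated complex singularities, so these classifications do not cover it.

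This paper makes two contributions. First, we answer the first question completely for positive definite forms: only the powers of a quadratic form have a transform that is a product of powers of polynomials (Theorem 2.5). No convexity, smoothness or genericity assumption is made. The corresponding classification of all convex polynomials is Theorem 2.7. To our knowledge, both results are new. The proof moves the real unit sphere of the form inside its complexification. This is in the spirit of the monodromy arguments for Newton's problem on integrable ovals [16], and it was suggested by the characterization of ellipsoids in [12]. Neither result is used.

Second, we answer the second question for two positive definite quadratic forms (Corollary 3.3). For arbitrarily many, we rule out a closed form in two situations: when the matrices span a plane and a scaled matrix $A_i^{-1/2}A_jA_i^{-1/2}$ has at least three distinct eigenvalues (Theorem 3.2), and whenever some scaled matrix has at least eight (Theorem 3.5). In these cases the auxiliary equations of [18, 19] cannot be eliminated. We do not classify the remaining products of three or more factors.

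Section 2 treats the first question and Section 3 the second. Section 4 lists what remains open.

## 2 When Is the Transform Again a Product?

A *form* is a real homogeneous polynomial of positive degree. It is *positive definite* if it is positive on $\mathbb R^n\setminus\{0\}$, in which case its degree is even. A *power product* is a function

$$c\,|r_1(x)|^{\beta_1}\cdots|r_s(x)|^{\beta_s},$$

where $c\neq0$, the $r_j$ are nonzero real polynomials, and the exponents are real numbers of either sign.

On $\mathbb C^n$, the product $x^Ty$ is bilinear and $\|\cdot\|$ is the Hermitian norm. We write $\mathbb P^{n-1}$ for complex projective space and $K=\mathbb C(x_1,\dots,x_n)$. "Generic" means outside a proper algebraic subset.

In the next four lemmas, $n\ge2$ and $f$ is a positive definite form of degree $d$. Define the rational map

$$\phi(z)=\frac{\nabla f(z)}{d\,f(z)},\qquad z\in\mathbb C^n.$$

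It satisfies $z^T\phi(z)=1$ and $\phi(sz)=\phi(z)/s$. It does not change when $f$ is replaced by a power of $f$.

Let $\mu(f)$ be the number of solutions of $\phi(z)=x$ for generic $x$. By homogeneity, this is the degree of the map $[z]\mapsto[\nabla f(z)]$, known as the *polar degree*. Thus $f$ is homaloidal exactly when $\mu(f)=1$. The first lemma is essentially the correspondence in [7, Sect. 3.3], together with a parity observation.

**Lemma 2.1** *Every nonempty open subset of $\mathbb R^n$ contains a ball on which $f^*$ is positive and analytic. On such a ball, $z(x)=\frac{d-1}{d}\nabla\log f^*(x)$ satisfies*

$$\phi(z(x))=x,\qquad f^*(x)=(d-1)\big(d^d f(z(x))\big)^{-1/(d-1)}.\tag{1}$$

*The extension $K(z(x))/K$ has degree $\mu(f)$, and $\mu(f)$ is odd.*

*Proof* The function $f^*$ is finite and semialgebraic, and it is positive away from the origin. This gives the first assertion.

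The supremum defining $f^*(x)$ is attained at some $y$ with $x=\nabla f(y)$. Since $y$ is a subgradient of $f^*$ at $x$, we have $y=\nabla f^*(x)$. Put $s=x^Ty=d\,f(y)$. Then $f^*(x)=(d-1)s/d$, $z(x)=y/s$ and $\phi(y)=x/s$, which gives (1).

By (1), the map $z(x)$ has invertible differential, so its coordinates are algebraically independent. Hence $K(z(x))/K$ is isomorphic to $\mathbb C(z)/\mathbb C(\phi(z))$, whose degree is $\mu(f)$.

For generic real $x$, the non-real solutions of $\phi(z)=x$ come in conjugate pairs. The real solutions correspond to the preimages of the regular value $[x]$ under the self-map $[z]\mapsto[\phi(z)]$ of real projective space. This map is homotopic to the identity through $[(1-s)\phi(z)+sz/\|z\|^2]$, since the vector in brackets has inner product $1$ with $z$. Its degree modulo $2$ is therefore $1$. □

We now consider the complex level set, its real part and its Gauss map:

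$$F=\{y\in\mathbb C^n:f(y)=1\},\qquad S=F\cap\mathbb R^n,\qquad \gamma:F\to\mathbb P^{n-1},\quad\gamma(y)=[\nabla f(y)].$$

By Euler's identity, $F$ is a closed complex submanifold of $\mathbb C^n$ of dimension $n-1$. The set $S$ is diffeomorphic to a sphere, and $S=-S$.

**Lemma 2.2** *Suppose that $f$ is not a proper power of a positive definite form. Then there is a nonempty Zariski open set $\Omega\subset\mathbb P^{n-1}$ such that $F^\circ=\gamma^{-1}(\Omega)$ is connected, the map $\gamma:F^\circ\to\Omega$ is proper, and each of its fibres has $d\mu(f)$ points.*

*Proof* Suppose that $f=P^\ell$ with $P\in\mathbb C(y)$ and $\ell\ge2$. Then $P$ is a homogeneous polynomial. On the connected set $\mathbb R^n\setminus\{0\}$, the function $P/|P|$ takes values in the $\ell$th roots of unity, so it is constant. This makes $f$ a power of a positive definite form, contrary to the hypothesis.

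By the criterion for binomials [13, Chap. VI, Theorem 9.1], the polynomial $y_0^d-f(y)$ is therefore irreducible. Hence $F$ is irreducible, and its nonempty Zariski open subsets are connected.

For generic $x$, each of the $\mu(f)$ solutions of $\phi(z)=x$ spans a line that meets $F$ in $d$ points. These points form $\gamma^{-1}([x])$. Finally, a dominant morphism between irreducible varieties of equal dimension is finite, hence proper, over a nonempty Zariski open set. □

For $x\in\mathbb C^n$, define the height function $h_x:F\to\mathbb R$ by $h_x(y)=\operatorname{Re}x^Ty$. Give $F$ the metric induced from $\mathbb C^n$. The tangent space at $y$ has annihilator $\mathbb C\nabla f(y)$, so

$$\|\operatorname{grad}h_x(y)\|=\operatorname{dist}\big(x,\ \mathbb C\nabla f(y)\big).\tag{2}$$

In particular, for $x\neq0$ the critical points of $h_x$ are the points of $\gamma^{-1}([x])$.

The next lemma transports sublevel sets as $x$ varies. The manifold $F$ is not compact and may be very singular at infinity, but properness of $\gamma$ supplies the control we need.

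**Lemma 2.3** *Let $f$ and $\Omega$ be as in Lemma 2.2. Let $x_s$, $0\le s\le1$, be a smooth path in $\mathbb C^n\setminus\{0\}$ with $[x_s]\in\Omega$, and write $h_s=h_{x_s}$. Suppose that $a\in\mathbb R$ is not a critical value of any $h_s$. Then there is a smooth isotopy $\Psi_s$ of $F$, with $\Psi_0$ the identity, such that*

$$\Psi_1(\{h_0<a\})\subset\{h_1<a\}.$$

*Proof* We claim that there is $\delta>0$ such that, for all $s\in[0,1]$ and $y\in F$,

$$|h_s(y)-a|\le\delta\quad\Longrightarrow\quad\|\operatorname{grad}h_s(y)\|\ge\delta.\tag{3}$$

Otherwise there are $s_j\to s$ and $y_j\in F$ with $h_{s_j}(y_j)\to a$ and $\|\operatorname{grad}h_{s_j}(y_j)\|\to0$. By (2), $\gamma(y_j)\to[x_s]\in\Omega$. By properness, a subsequence of $(y_j)$ converges in $F$. Its limit is a critical point of $h_s$ with value $a$, a contradiction.

Choose a smooth function $\psi:\mathbb R\to[0,1]$ supported in $(a-\delta,a+\delta)$, with $\psi(a)=1$. Define

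$$v_s(y)=-\psi(h_s(y))\,\operatorname{Re}(\dot x_s^Ty)\,\frac{\operatorname{grad}h_s(y)}{\|\operatorname{grad}h_s(y)\|^2},$$

with the value zero where the first factor vanishes. By (3), this is a smooth time-dependent vector field on $F$, and $\|v_s(y)\|\le C\|y\|$ for a constant $C$. Since $F$ is closed, Gronwall's inequality shows that its flow $\Psi_s$ exists for $0\le s\le1$.

Along a trajectory $y(s)$, the height $u(s)=h_s(y(s))$ satisfies

$$\dot u=(1-\psi(u))\operatorname{Re}\big(\dot x_s^Ty(s)\big).$$

With the trajectory fixed, the constant $a$ solves this scalar equation. By uniqueness, $u(0)<a$ implies $u(1)<a$. □

In a real direction, however, the real sphere cannot be lowered.

**Lemma 2.4** *Let $x\in\mathbb R^n$, and let $\Psi_s$ be a smooth isotopy of $F$ starting at the identity. Then*

$$\max_{\Psi_1(S)}h_x\ \ge\ \max_Sh_x.$$

*Proof* Let

$$\omega=\sum_{j=1}^n(-1)^{j-1}y_j\,dy_1\wedge\dots\wedge\widehat{dy_j}\wedge\dots\wedge dy_n.$$

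The radial vector field is transverse to $S$ in $\mathbb R^n$, so $\omega$ restricts to a volume form on $S$. We use it to orient $S$.

For $t>0$, the form $\exp(t\,x^Ty)\,\omega$ is holomorphic of top degree on $F$, hence closed. By Stokes' theorem,

$$\int_S\exp(t\,x^Ty)\,\omega=\int_{\Psi_1(S)}\exp(t\,x^Ty)\,\omega .$$

For every $a<\max_Sh_x$, the left side is at least $c\exp(ta)$. The modulus of the right side is at most $C\exp(t\max_{\Psi_1(S)}h_x)$. The positive constants $c$ and $C$ do not depend on $t$, so the result follows by letting $t\to\infty$. □

We can now prove the main result of the paper.

**Theorem 2.5** *For a positive definite form $f$ on $\mathbb R^n$, the following are equivalent:*

(i) *$f=q_A^m$ for a positive definite matrix $A$ and an integer $m\ge1$;*

(ii) *$f^*$ agrees with a power product on some nonempty open set;*

(iii) *$\mu(f)=1$.*

*Proof* All three statements hold when $n=1$, so let $n\ge2$. The implication (i)⇒(ii) was noted in the introduction. Under (ii), $\nabla\log f^*$ is rational on a ball, and Lemma 2.1 gives (iii).

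Assume (iii). Replacing $f$ by a root, we may suppose that it is not a proper power of a positive definite form. We must show that $d=2$. Suppose that $d\ge4$, and put $\zeta=\exp(2\pi i/d)$.

For $w\in F^\circ$, the fibre of $\gamma$ through $w$ has $d$ points by Lemma 2.2. These must be $w,\zeta w,\dots,\zeta^{d-1}w$. Since $\phi(w)^Tw=1$, the critical values of $h_{\phi(w)}$ are

$$\cos(2\pi j/d),\qquad j=0,\dots,d-1.$$

They do not depend on $w$. Fix $a$ with $\cos(2\pi/d)<a<1$. Then $a$ is a regular value of $h_{\phi(w)}$ for every $w\in F^\circ$.

Choose a real vector $x$ with $[x]\in\Omega$, and let $w$ maximize $h_x$ on $S$. By Lagrange's rule, $\gamma(w)=[x]$ and $\phi(w)=x/(x^Tw)$, where $x^Tw>0$. Thus $w\in F^\circ$ and $\max_Sh_{\phi(w)}=1$.

Since $F^\circ$ is connected, it contains a smooth path $w_s$ from $w_0=\zeta w$ to $w_1=w$. Put $x_s=\phi(w_s)$. Then $x_1$ is real and $x_0=\zeta^{-1}x_1$. As $\cos(2\pi/d)\ge0$, every $y\in S$ satisfies

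$$h_{x_0}(y)=\cos(2\pi/d)\,h_{x_1}(y)\le\cos(2\pi/d)<a.$$

Lemma 2.3 now gives an isotopy with

$$\max_{\Psi_1(S)}h_{x_1}<a<1=\max_Sh_{x_1}.$$

This contradicts Lemma 2.4. Hence $d=2$. □

By unique factorization, the transform of a product of positive definite forms is thus a power product only when all the factors are multiples of powers of one quadratic form. Here are three further consequences.

**Corollary 2.6**

(a) *Let $N$ be a polynomial norm, that is, a norm $N=f^{1/d}$ with $f$ a form of degree $d$. If the dual norm is a power product on a nonempty open set, then $N$ is Euclidean. In particular, this holds if the dual is a polynomial norm.*

(b) *A reduced homaloidal hypersurface in $\mathbb P^{n-1}$ that is defined over $\mathbb R$ and has no real point is a smooth quadric.*

(c) *Theorem 2.5 remains true if the $r_j$ in the power product are allowed to be real analytic functions built from polynomials by arithmetic operations and nested square roots.*

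*Proof* For (a), the dual norm $N_*$ satisfies $f^*=(d-1)(N_*/d)^{d/(d-1)}$. For (b), a real reduced equation of the hypersurface is positive definite up to sign.

In (c), the entries of $\nabla\log f^*$ lie in a tower of quadratic extensions of $K$. By Lemma 2.1, $\mu(f)$ is both a power of two and odd. Hence $\mu(f)=1$. □

For convex polynomials, homogeneity can be dropped.

**Theorem 2.7** *Let $f$ be a convex polynomial on $\mathbb R^n$. Then $f^*$ agrees with a power product on some nonempty open set if and only if one of the following holds:*

(i) *$f$ has degree two and a positive definite Hessian;*

(ii) *$f(y)=a^Ty+q_A(y)^m$, where $a\in\mathbb R^n$, $A$ is positive definite and $m\ge2$ is an integer.*

*Proof* In case (i), $f^*$ is a nonzero polynomial. In case (ii), it is a multiple of $q_{A^{-1}}(x-a)^{m/(2m-1)}$.

Conversely, suppose that $u=f^*$ is a power product on a ball $U$ on which no $r_j$ vanishes. Then $y=\nabla u(x)$ satisfies $\nabla f(y)=x$. So the coordinates of $y$ are algebraically independent, $D=\deg f$ is at least $2$, and $L=K(y)$ is a finite extension of $K$. We have $u=x^Ty-f(y)\in L$ and $y/u\in K^n$. Hence $L=K(u)$. Put $e=[L:K]$.

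Every conjugate of $u$ over $K$ has the same logarithmic gradient as $u$, so it is a constant multiple of $u$. Thus $L/K$ is cyclic, and a generator of its Galois group multiplies $u$ by a primitive $e$th root of unity $\zeta$. This generator also multiplies $y$ and $f(y)=x^Ty-u$ by $\zeta$. Therefore

$$f(\zeta y)=\zeta f(y),\qquad u^e=P/Q\tag{4}$$

for some polynomials $P,Q$ in $x$. In particular, every monomial of $f$ has degree congruent to $1$ modulo $e$, and $e$ divides $D-1$.

We next show that $D-1$ divides $e$. The polynomial identity

$$Q(\nabla f(y))\,\big(y^T\nabla f(y)-f(y)\big)^e=P(\nabla f(y))$$

holds on an open set, hence everywhere. So $Q\,(f^*)^e=P$ on $\nabla f(\mathbb R^n)$, which contains the interior of the domain of $f^*$.

Fix $x_0\in U$ with $Q(x_0)\ne0$, let $y_0=\nabla u(x_0)$, and put

$$p(v)=f(y_0+v)-f(y_0)-x_0^Tv.$$

This polynomial is convex and nonnegative, and $p(0)=0$. Its leading form $f_D(v)=\lim_{t\to\infty}t^{-D}p(tv)$ is convex, nonnegative and nonzero. Thus $f_D^{1/D}$ is a nonzero seminorm, and $|\xi^Tv|^D\le f_D(v)$ for some $\xi\ne0$ and all $v$.

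The polynomial $t\mapsto p(tv)$ has supremum norm $p(v)$ on $[0,1]$. Its coefficient of $t^D$ is $f_D(v)$, which is therefore at most $p(v)$ times a constant depending only on $D$. We obtain positive constants $c,C$ such that

$$c\,|\xi^Tv|^D\le p(v)\le C(1+\|v\|^D).$$

It follows that

$$f^*(x_0+s\xi)=p^*(s\xi)+(x_0+s\xi)^Ty_0-f(y_0)$$

is finite for all $s\ge0$, and lies between two positive multiples of $s^{D/(D-1)}$ for large $s$. Since $x_0$ is an interior point of the domain of $f^*$, so is every point of this ray. The rational function $(P/Q)(x_0+s\xi)$ therefore grows like $s^{eD/(D-1)}$. This exponent must be an integer, so $D-1$ divides $e$. Hence $e=D-1$.

If $D=2$, the Hessian is nonsingular because $\nabla f(\mathbb R^n)$ contains $U$, and (i) holds. If $D>2$, then (4) gives $f(y)=a^Ty+f_D(y)$. If the seminorm $f_D^{1/D}$ vanished at some $v\neq0$, then $v^T\nabla f$ would be constant, which is impossible because $\nabla f(\mathbb R^n)$ contains $U$. So $f_D$ is positive definite. Since $f_D^*(x)=f^*(x+a)$, Theorem 2.5 gives (ii). □

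**Remark 2.8** Neither hypothesis can be omitted. The nonnegative form $y_1^2y_2^2$ has polar degree one but is not a power of a positive definite quadratic form. The nonconvex polynomial $(y_1-y_2^2)^2+y_2^2$ has the rational transform $x_1^2/4+x_2^2/(4(1-x_1))$ for $x_1<1$.

Theorem 2.5 also has a quantitative consequence. The addition formula in the next proof is known; see [8].

**Proposition 2.9** *Let $n\ge2$. Suppose that a positive definite form $f$ has $m$ pairwise nonproportional irreducible real factors, of which $m'$ have degree greater than two. Then $\mu(f)\ge2m-1+2m'$.*

*Proof* Let $H$ be a generic hyperplane in $\mathbb P^{n-1}$, let $V(p)$ be the projective zero set of a form $p$, and let $\chi$ denote the Euler characteristic. We use two published facts. By [5, Theorem 1],

$$\mu(p)=(-1)^n\big(\chi(V(p)\setminus H)-1\big).$$

In particular, $\mu(p)$ does not depend on the multiplicities of the factors. By Lê's theorem [14], if $W$ is a projective complete intersection of dimension $j$, then $W\setminus H$ has the homotopy type of a bouquet of $j$-spheres.

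For coprime positive definite forms $p$ and $p'$, additivity of $\chi$ gives

$$\mu(pp')=\mu(p)+\mu(p')+b.$$

Here $b\ge0$ is the number of spheres for $W=V(p)\cap V(p')$ when $n\geq3$, and $b=1$ when $n=2$. The three polar degrees are odd, so $b\ge1$.

Each irreducible real factor of $f$ is positive definite up to sign. By Lemma 2.1 and Theorem 2.5, it has polar degree at least $3$ unless it is quadratic. The bound follows by induction on $m$. □

## 3 Expression of the Transform in Closed Form

We now allow much more general formulas. An analytic function on a ball has a *closed form* if, on a smaller ball, it belongs to the top of a tower of fields of complex-valued meromorphic functions

$$K=K_0\subset K_1\subset\dots\subset K_s,\qquad K_{j+1}=K_j(\theta_j),$$

where either $\nabla\theta_j$ or $\nabla\theta_j/\theta_j$ has its entries in $K_j$. This allows arbitrary nesting of radicals, exponentials, logarithms, trigonometric functions, their inverses and indefinite integrals. It does not allow taking a root of an arbitrary polynomial equation.

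For a positive definite form $f$, let $G(f)$ be the Galois group of the normal closure of $\mathbb C(z)/\mathbb C(\phi(z))$. Equivalently, $G(f)$ is the monodromy group of $\phi$. It is unaffected by linear changes of variables. The following is a classical criterion (see [11]), and we include its short proof.

**Lemma 3.1** *The transform $f^*$ has a closed form on some ball if and only if $G(f)$ is solvable. In that case, radicals suffice.*

*Proof* If $G(f)$ is solvable, then $z(x)$ is locally expressible by radicals. By (1), so is $f^*$.

Conversely, suppose that $f^*\in K_s$. Each $K_j$ is closed under differentiation, so $K(z(x))\subset K_s$. Let $P$ be the minimal polynomial of a primitive element of $K(z(x))/K$. We follow the Galois group of $P$ up the tower.

If $\theta_j$ is transcendental over $K_j$, the group does not change. If $\theta_j$ is algebraic and $\nabla\theta_j\in K_j^n$, then $\theta_j$ differs from the mean of its conjugates by a constant, so $\theta_j\in K_j$. If $\theta_j$ is algebraic and $\nabla\theta_j/\theta_j\in K_j^n$, its conjugates are constant multiples of it, so $K_{j+1}/K_j$ is cyclic.

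Each step thus replaces the group by a normal subgroup with cyclic quotient. The group over $K_s$ therefore contains the $s$th derived subgroup of $G(f)$, and it fixes a root of $P$. A normal subgroup of a transitive permutation group that fixes a point is trivial. So $G(f)$ is solvable. □

In the rest of this section, $f$ is a product of positive definite quadratic forms. Fix two nonproportional factors $q_{A_1}$ and $q_{A_2}$, and let $k\ge2$ be the number of distinct eigenvalues of $A_1^{-1/2}A_2A_1^{-1/2}$.

Choose a positive definite matrix in the span of $A_1,A_2$ that is not proportional to the matrix of any factor. After a linear change of variables, this matrix is $I$, and the span has a basis $I,B$ with $B$ diagonal. The matrix $B$ has $k$ distinct eigenvalues $\lambda_1,\dots,\lambda_k$. Up to a constant factor,

$$f(z)=g(z)\prod_{i=1}^m\big(z^T(B+s_iI)z\big)^{w_i}.$$

Here $m\ge2$, the $s_i$ are distinct, the $w_i$ are positive integers, and $g$ is the product of the factors whose matrices lie outside the span. Definiteness gives $\lambda_j+s_i\ne0$ for all $i,j$. Put

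$$l=\sum_iw_i,\qquad b(\tau)=\sum_i\frac{w_i}{\tau+s_i},\qquad t(\tau)=\frac{l}{b(\tau)}-\tau.$$

With $\tau=z^TBz/z^Tz$, differentiation gives

$$\nabla\log f(z)=\frac{2b(\tau)}{z^Tz}\,\big(B+t(\tau)I\big)z+\nabla\log g(z).\tag{5}$$

We can write $t=\alpha/\beta$, where

$$\beta(\tau)=b(\tau)\prod_i(\tau+s_i),\qquad \alpha(\tau)+\tau\beta(\tau)=l\prod_i(\tau+s_i).\tag{6}$$

These polynomials satisfy $\deg\alpha\le\deg\beta=m-1$. They are coprime because $\beta(-s_i)\ne0$ for all $i$. In particular, $t$ is not constant.

**Theorem 3.2** *Let $f$ be a product of positive integer powers of $m\ge2$ pairwise nonproportional positive definite quadratic forms whose matrices span a two-dimensional space. Let $k$ be the number of distinct eigenvalues of the scaled matrix of any two of these forms. Then*

$$\mu(f)=2(m-1)(k-1)+1.$$

*If $k\ge3$, then $G(f)$ contains the alternating group on $\mu(f)$ letters, and $f^*$ has no closed form on any ball.*

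*Proof* Here $g=1$. Let $x=\phi(z)$. By (5), $z$ is the multiple of $(B+tI)^{-1}x$ determined by $x^Tz=1$. So $\mathbb C(z)=K(\tau)$.

Let $x^{(j)}$ be the component of $x$ in the $j$th eigenspace of $B$, and put $u_j=(x^{(j)})^Tx^{(j)}$. The identity $z^T(B-\tau I)z=0$ becomes

$$E(\tau):=\sum_{j=1}^ku_jP_j(\tau)=0,\qquad P_j=(\lambda_j-\tau)\prod_{i\ne j}(\alpha+\lambda_i\beta)^2.\tag{7}$$

At most one polynomial $\alpha+\lambda_i\beta$ has degree below $m-1$. Hence $\deg E=2(m-1)(k-1)+1$.

The $P_j$ have no common root. Indeed, at any $\tau$, at most one $\alpha+\lambda_j\beta$ vanishes. If none does, a common root would equal every $\lambda_j$. If the $j$th does, then $P_j(\tau)=0$ forces $\tau=\lambda_j$, and (6) gives $\prod_i(\lambda_j+s_i)=0$. Both are impossible.

As a quadratic form in $x$ over $\mathbb C(\tau)$, $E$ has rank $n$. So it is irreducible if $n\ge3$. It is also irreducible if $n=2$, since $-P_1/P_2$ is then not a square. By Gauss's lemma, $E$ is irreducible in $\mathbb C[x,\tau]$, hence in $K[\tau]$. This proves the formula for $\mu=\mu(f)$.

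Now let $k\ge3$, and consider the map $\Gamma(\tau)=[P_1(\tau):\dots:P_k(\tau)]$. Its degree onto its image divides $\mu$, so it is odd. We show that this degree is at most $2$.

Take a generic point $[\pi_1:\dots:\pi_k]$ of the image, so that all $\pi_j\ne0$. Each of its preimages $\tau$ satisfies

$$\lambda_j-\tau=c\,\pi_j\,(t(\tau)+\lambda_j)^2,\qquad j=1,\dots,k,$$

for some $c\ne0$. Choose nonzero $c_1,c_2,c_3$ with $\sum c_j=\sum c_j\lambda_j=0$. Then

$$\sum_{j=1}^3c_j\pi_j(t+\lambda_j)^2=0.$$

The three squares are linearly independent polynomials in $t$, so at most two values of $t$ occur. Each determines $(\lambda_1-\tau)/(\lambda_2-\tau)$, and hence $\tau$.

Thus $\Gamma$ is birational onto an irreducible curve of degree $\mu$. By the uniform position theorem [2, Chap. III, Sect. 1], the monodromy group of the generic hyperplane section of an irreducible complex projective curve is the full symmetric group. So $E$ has the full symmetric group as its Galois group over $\mathbb C(u_1,\dots,u_k)$.

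Over the abelian extension $\mathbb C(\sqrt{u_1},\dots,\sqrt{u_k})$, the group still contains the alternating group. The field $K(\sqrt{u_1},\dots,\sqrt{u_k})$ is purely transcendental over this extension. To see this, apply stereographic projection to $x^{(j)}/\sqrt{u_j}$ in each eigenspace of dimension at least two. Hence $G(f)$ contains the alternating group. Since $\mu\ge5$, Lemma 3.1 completes the proof. □

The case $k=2$ shows that the bound $2m-1$ of Proposition 2.9 for quadratic factors is attained for every $m$. For two factors we obtain a complete answer.

**Corollary 3.3** *Let $A_1,A_2$ be positive definite. The LF-transform of $q_{A_1}q_{A_2}$ has a closed form on some ball if and only if $A_1^{-1/2}A_2A_1^{-1/2}$ has at most two distinct eigenvalues.*

*Proof* With one or two distinct eigenvalues, $\mu$ is $1$ or $3$, so $G(f)$ is solvable. Otherwise Theorem 3.2 applies. □

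For example, $(y_1^2+y_2^2+y_3^2)(y_1^2+2y_2^2+3y_3^2)$ is convex by [19, Corollary 2.5], but its transform has no closed form.

When $g\ne1$, the reduction to (7) is no longer available. We look instead for a nonsolvable local monodromy group near the complex set $y^Ty=y^TBy=0$, where the factor $g$ has little influence. On the irreducible hypersurface

$$M=\{(y,\tau)\in\mathbb C^n\times\mathbb C:\ y^T(B-\tau I)y=0\},$$

define the rational map

$$\Theta(y,\tau)=\big(B+t(\tau)I\big)y+\frac{y^Ty}{2b(\tau)}\nabla\log g(y).$$

By (5), $\Theta(y,\tau)=\phi(z)$ with $z=2b(\tau)y/(d\,y^Ty)$. The substitution $(y,\tau)\mapsto z$ is birational, with inverse

$$\tau=\frac{z^TBz}{z^Tz},\qquad y=\frac{2b(\tau)z}{d\,z^Tz}.$$

Therefore $\Theta$ has monodromy group $G(f)$.

Call $\tau_0$ *admissible* if $b(\tau_0)$ is finite and nonzero, $t'(\tau_0)\ne0$, and both $B-\tau_0I$ and $B+t(\tau_0)I$ are invertible. All but finitely many complex numbers are admissible.

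**Lemma 3.4** *Let $\tau_0$ be admissible, and let $y^0\in\mathbb C^n$ satisfy $g(y^0)\ne0$. Put $t_0=t(\tau_0)$ and $x^0=(B+t_0I)y^0$. Suppose that*

$$\rho(t)=(x^0)^T(B+tI)^{-1}x^0$$

*has a zero of finite order $\nu\ge2$ at $t_0$. Then $(y^0,\tau_0)$ is a smooth point of $M$, at which $\Theta$ is a finite map germ of local degree $\nu-1$.*

*Proof* We have $\rho(t_0)=(y^0)^T(B+t_0I)y^0$ and $\rho'(t_0)=-(y^0)^Ty^0$. Both vanish, so $(y^0,\tau_0)\in M$ and $\Theta(y^0,\tau_0)=x^0$. The point is smooth because $(B-\tau_0I)y^0\ne0$.

The local degree is the multiplicity of the fibre over $x^0$. Use $t$ as a local coordinate in place of $\tau$, and introduce a new variable $\varepsilon$. Since $t+\tau=l/b$, the fibre is defined by

$$(B+tI)y+\frac{\varepsilon}{2b}\nabla\log g(y)=x^0,\qquad y^T(B+tI)y=\frac{l\varepsilon}{b},\qquad y^Ty=\varepsilon .$$

Put $\widetilde y=(B+tI)^{-1}x^0$. By the implicit function theorem, the first equation gives

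$$y=\widetilde y-\frac{\varepsilon}{2b}(B+tI)^{-1}\nabla\log g(\widetilde y)+O(\varepsilon^2).$$

By Euler's identity, the second equation then reads

$$\rho(t)=\varepsilon\left(\frac{l+\deg g}{b}+O(\varepsilon)\right).$$

It determines $\varepsilon$ as an analytic function of $t$ with a zero of order $\nu$ at $t_0$. The third equation becomes $-\rho'(t)+O(\varepsilon(t))=0$, whose left side has a zero of order exactly $\nu-1$. □

**Theorem 3.5** *Let $f$ be a product of any finite number of positive definite quadratic forms. If the scaled matrix of some two factors has at least eight distinct eigenvalues, then $f^*$ has no closed form on any ball.*

*Proof* We use the notation above, with $k\ge8$. Choose real unit eigenvectors $v_1,\dots,v_k$ of $B$, one for each $\lambda_j$. For a symmetric matrix $C$, write $\widehat C=(v_i^TCv_j)_{i,j}$. We first show that the $v_j$ can be chosen so that

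$$\widehat C\notin\operatorname{span}(\widehat I,\widehat B)\quad\text{for every factor }q_C\text{ of }g.\tag{8}$$

For a given $C$, failure of (8) is an algebraic condition on the unnormalized eigenvectors. Suppose that it fails for all choices. Then the blocks of $C$ between different eigenspaces vanish. Also, $v_j^TCv_j$ is an affine function of $\lambda_j$, so it is determined by the values at two other indices and does not depend on $v_j$. This gives $C\in\operatorname{span}(I,B)$, contrary to the definition of $g$. So a generic choice satisfies (8).

Put $\Delta_j=\prod_{i\ne j}(\lambda_j-\lambda_i)$. For $t_0,t_1\in\mathbb C$ and a polynomial $Q$ of degree at most $k-7$, define

$$y(t_0,t_1,Q)=\sum_{j=1}^k(t_0+\lambda_j)(t_1+\lambda_j)\sqrt{Q(\lambda_j)/\Delta_j}\ v_j.$$

We let $Q$ range over a small ball on which the square roots are holomorphic. For $x=(B+t_0I)\,y(t_0,t_1,Q)$, partial fractions give

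$$x^T(B+tI)^{-1}x=(-1)^{k-1}\frac{(t_0-t)^4(t_1-t)^2Q(-t)}{\prod_j(t+\lambda_j)}.\tag{9}$$

We claim that $g(y(t_0,t_0,Q))$ is not identically zero. Otherwise some factor $q_C$ of $g$ vanishes identically on this family. Since $k-7\ge1$, the hyperplanes $Q(\lambda_j)=0$ in the space of polynomials $Q$ are distinct. Analytic continuation around them changes the signs of the square roots independently. It follows that $\widehat C$ is diagonal and that

$$\sum_j\widehat C_{jj}\,\frac{P(\lambda_j)}{\Delta_j}=0$$

for all polynomials $P(\lambda)=(t_0+\lambda)^4Q(\lambda)$.

These $P$ span the polynomials of degree at most $k-3$, so they impose $k-2$ independent conditions on the diagonal of $\widehat C$. The diagonals of $\widehat I$ and $\widehat B$ satisfy these conditions, because $\sum_j\lambda_j^r/\Delta_j=0$ for $0\le r\le k-2$. Hence $\widehat C\in\operatorname{span}(\widehat I,\widehat B)$. This contradicts (8) and proves the claim.

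We can therefore choose an admissible $\tau_0$ and a polynomial $Q$ such that, with $t_0=t(\tau_0)$ and $y^0=y(t_0,t_0,Q)$, both $g(y^0)$ and $Q(-t_0)$ are nonzero. By (9) and Lemma 3.4, $\Theta$ has local degree $5$ at $(y^0,\tau_0)$. For $t_1\ne t_0$ close to $t_0$, it has local degree $3$ at the nearby point $(y(t_0,t_1,Q),\tau_0)$.

Choose a ball $U'$ about $\Theta(y^0,\tau_0)$ and a connected smooth neighbourhood $U$ of $(y^0,\tau_0)$ in $M$ such that $\Theta:U\to U'$ is proper of degree $5$. Let $\Sigma\subset\mathbb C^n$ be an algebraic hypersurface outside which $\Theta$ is an unramified covering. Loops in $U'\setminus\Sigma$ permute the five sheets lying in $U$. The resulting permutation group $H$ is a quotient of a subgroup of $G(f)$.

The group $H$ is transitive, because $U\setminus\Theta^{-1}(\Sigma)$ is connected. The same argument at a point of $U$ of local degree $3$ shows that a subgroup of $H$ has an orbit of size $3$. So $15$ divides $|H|$. The only permutation groups on five letters with this property are the alternating and symmetric groups. Thus $G(f)$ is not solvable, and Lemma 3.1 applies. □

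**Remark 3.6** Having many factors does not by itself prevent a closed form. For every $m$, the form $y_1^{2m}+y_2^{2m}$ is a product of $m$ pairwise nonproportional positive definite quadratic forms. Its transform is a multiple of $|x_1|^{2m/(2m-1)}+|x_2|^{2m/(2m-1)}$.

## 4 Conclusions

Among positive definite forms, only the powers of a quadratic form have an LF-transform that is a product of powers of polynomials. This classifies the positive definite homaloidal forms in all degrees and dimensions. It also characterizes Euclidean norms among polynomial norms and yields the corresponding classification of convex polynomials.

For two positive definite quadratic factors, a closed form exists exactly when the scaled matrix has at most two distinct eigenvalues. Once a scaled matrix has eight distinct eigenvalues, no further positive definite quadratic factors can restore one.

Two questions remain. The first is to decide which products of three or more quadratic forms outside Theorems 3.2 and 3.5 have a transform in closed form; we do not know whether eight can be replaced by three. The second is whether $\mu(f)\ge d-1$ for every squarefree positive definite form of degree $d$. Proposition 2.9 proves this when all irreducible real factors have degree at most four.
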